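\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\br}[2]{\langle #1,#2\rangle}

\title{Minimal controllability of the linearized Turing's model\\ on tori and other flat surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhang, Liu, Zou and Hu proved that on unweighted grids and cylinders the minimal number of control nodes equals the largest multiplicity of a Laplacian eigenvalue. We prove this equality for the grid, cylinder, M\"obius strip, torus and Klein bottle, of every size and with an arbitrary positive weight in each of the two directions. The control sets are explicit, and for the unweighted torus we give the number in closed form. For a fixed symmetric nonnegative coupling of finite range on $\Z^2$, the two numbers differ by a bounded amount on all tori $\Z^2/\Lambda$. For couplings of range one they agree once the multiplicity is large. We also treat resonant parameters of the linearized Turing's model. On the five unweighted surfaces, if the largest multiplicity is at least $72$ and both cross-reaction coefficients are nonzero, the minimal number of controlled states equals the largest geometric multiplicity of the system matrix. Examples show that neither largeness assumption can simply be dropped.
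\end{abstract}

\section{Introduction}

The reaction--diffusion equations of \citet{Turing1952} describe how two interacting chemicals can break the uniformity of a tissue. Linearizing them and sampling on a mesh gives a network of second order agents coupled through a graph Laplacian. Whether a prescribed pattern can be imposed from outside then becomes a controllability question. This formulation is due to \citet{Li2023}. We ask, as they did, how few points of intervention suffice.

General criteria for networks of higher order agents are given in \citet{Wang2016} and \citet{Hao2018}. For Turing's model, \citet{Li2023} reduce the problem to first order Laplacian dynamics, either when both chemicals are actuated at the same nodes or when the parameters avoid a set of measure zero. That set contains the resonant parameters, at which different Laplacian eigenvalues produce the same eigenvalue of the system. Resonance is also a known difficulty in the boundary control of parabolic systems \citep{Olive2014}.

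Controllability of Laplacian dynamics goes back to \citet{Tanner2004}, and its relation to symmetry is studied in \citet{Rahmani2009}. There are tests for a given node set on paths and cycles \citep{Parlangeli2012}, grids \citep{Notarstefano2013} and Cartesian products \citep{Chapman2014}. Finding a smallest set is a different task, which is NP-hard for general systems \citep{Olshevsky2014}. The largest eigenvalue multiplicity $\psi$ is a lower bound for the minimal number $\varphi$ of control nodes. It is the right number of inputs if each input may act on many nodes \citep{Yuan2013}, but $\varphi$ can be larger.

The equality $\varphi=\psi$ holds for circulant networks \citep{Nabi2013}, which include the tori with coprime sides. The result closest to ours is that of \citet[Theorems 1--3]{Li2023}, who prove it for unweighted grids and cylinders and compute $\psi$ from the classification of \citet{Wlodarski1969}. Their control sets lie in one boundary row. A torus has no boundary, and a single row never controls it, because the eigenvectors that are odd about the row vanish there. Moreover, \citet{Tang2017} showed that $\varphi>\psi$ for some convolution operators on square tori. The multiplicities of the unweighted square torus are studied by \citet{Xie2024}, who show that only one of them can exceed $24$.

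This paper makes three contributions.
\begin{itemize}
\item Theorem~\ref{thm:main} proves $\varphi=\psi$ on all five flat surfaces made from an $m\times n$ grid, for all sizes and all positive horizontal and vertical weights. On the torus the control set consists of two adjacent segments with a suitable offset. Corollary~\ref{cor:psi} gives the number for the unweighted torus.
\item Theorem~\ref{thm:stencil} covers every symmetric nonnegative coupling of finite range in the plane and every torus $\Z^2/\Lambda$, twisted or not. It bounds $\varphi-\psi$ independently of $\Lambda$. Under a condition that holds for the square, triangular and nine-point couplings, it gives $\varphi=\psi$ whenever $\psi$ is large.
\item Theorem~\ref{thm:turing} determines the minimal number of controlled states of Turing's model without a nonresonance assumption. It applies to the five unweighted surfaces when $\psi\ge36$ ($\psi\ge72$ for the torus) and the cross-reaction coefficients are nonzero. Example~\ref{ex:res} shows that its conclusion fails on the $9\times15$ grid.
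\end{itemize}

Section~\ref{sec:pre} fixes the graphs and the problem. Section~\ref{sec:turing} describes the eigenvectors of the linearized model. Section~\ref{sec:L} treats the first order system, and Section~\ref{sec:res} returns to resonant parameters.

\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{Preliminaries}

Write $[r]=\{0,\dots,r-1\}$, with $[0]=\emptyset$. Vectors indexed by the nodes of a graph are regarded as complex functions. The Laplacian of a weighted undirected graph is $L$, its spectrum is $\sigma(L)$, and $E_\lambda=\ker(L-\lambda I)$.

Fix $w_1,w_2>0$. The \emph{grid} has node set $[m]\times[n]$, horizontal edges $(x,y)\sim(x+1,y)$ of weight $w_1$, and vertical edges $(x,y)\sim(x,y+1)$ of weight $w_2$. Unequal weights arise from unequal mesh widths, and \emph{unweighted} means $w_1=w_2=1$. Gluing opposite sides gives four more graphs.
\begin{itemize}
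\item The \emph{cylinder} is the grid with the extra vertical edges $(x,n-1)\sim(x,0)$.
\item The \emph{M\"obius strip} is the grid with the extra vertical edges $(x,n-1)\sim(m-1-x,0)$.
\item The \emph{torus} and the \emph{Klein bottle} are the cylinder and the M\"obius strip, respectively, with the extra horizontal edges $(m-1,y)\sim(0,y)$.
\end{itemize}
We assume $n\ge3$ when vertical edges are added and $m\ge3$ when horizontal edges are added. We call these five graphs the \emph{flat surfaces}, and put $\dd=\gcd(m,n)$.

An \emph{exponential} is a sequence $y\mapsto\omega^y$ with $\omega\ne0$. A \emph{character} of $\Z^2$ is a function $p=(x,y)\mapsto z^p=\zeta^x\omega^y$, where $z=(\zeta,\omega)\in(\mathbf C\setminus\{0\})^2$.

\begin{lemma}\label{lem:van}
(i) If a combination of at most $k$ distinct exponentials vanishes at $k$ consecutive integers, its coefficients are zero.

(ii) If a combination of at most $k$ distinct characters vanishes on $[k]^2$, or on the image of $[k]^2$ under an element of $GL_2(\Z)$, its coefficients are zero.
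\end{lemma}
\begin{proof}
Part (i) is the invertibility of Vandermonde matrices. For (ii), group the terms by $\omega$ and apply (i) first in $y$ and then in $x$. An automorphism of $\Z^2$ takes distinct characters to distinct characters.
\end{proof}

\subsection{Problem formulation}

The controlled model of \citet{Li2023} is
\begin{equation}\label{eq:model}
\dot z=Az+\begin{bmatrix}B&0\\0&C\end{bmatrix}u,\qquad
A=\begin{bmatrix}-\nu_1L+aI&bI\\ cI&-\nu_2L+dI\end{bmatrix},
\end{equation}
where $\nu_1,\nu_2>0$ and $a,b,c,d$ are real. Every node carries two states, one for each chemical. The columns of $B$ and $C$ are standard basis vectors, so each input acts on one state. The associated first order system is
\begin{equation}\label{eq:first}
\dot z=Lz+\bar Bu,
\end{equation}
where the columns of $\bar B$ are the standard basis vectors of a node set $S$. We call $S$ a \emph{control set} if \eqref{eq:first} is controllable.

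Let $\varphi$ be the least size of a control set, and let $\psi=\max_\lambda\dim E_\lambda$. Let $\Phi$ be the least number of controlled states that makes \eqref{eq:model} controllable, and let $\Psi$ be the largest geometric multiplicity of an eigenvalue of $A$.

A set of coordinates \emph{detects} a space of vectors if no nonzero vector of the space vanishes on it. By the PBH criterion, either system is controllable exactly when its controlled coordinates detect every left eigenspace. Hence
\begin{equation}\label{eq:lower}
\varphi\ge\psi,\qquad \Phi\ge\Psi .
\end{equation}
Our problem is to decide when these bounds are attained.

\section{Controllability of the linearized Turing's model}\label{sec:turing}

Assume $bc\ne0$. For $s\in\mathbf C$ put
\[
h(s,\lambda)=(s-a+\nu_1\lambda)(s-d+\nu_2\lambda)-bc,\qquad
\Sigma(s)=\{\lambda\in\sigma(L):h(s,\lambda)=0\}.
\]
Each $\Sigma(s)$ has at most two elements, and every $\lambda\in\sigma(L)$ lies in some $\Sigma(s)$. Distinct eigenvalues $\lambda,\lambda'$ are \emph{resonant} if $\Sigma(s)=\{\lambda,\lambda'\}$ for some $s$. The next statement carries the eigenvector computation of \citet{Li2023} over to this case.

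\begin{proposition}\label{prop:eig}
Let $bc\neq0$. The left eigenspace of $A$ at $s$ consists of the vectors
\[
\Big(\sum_{\lambda\in\Sigma(s)}f_\lambda,\ \sum_{\lambda\in\Sigma(s)}\kappa_\lambda f_\lambda\Big),
\qquad f_\lambda\in E_\lambda,\quad \kappa_\lambda=\frac{s-a+\nu_1\lambda}{c}.
\]
The numbers $\kappa_\lambda$, $\lambda\in\Sigma(s)$, are nonzero and distinct. If no two eigenvalues are resonant, then $\Phi=\varphi$ and $\Psi=\psi$.
\end{proposition}
\begin{proof}
The equations for a left eigenvector $(f,g)$ are $cg=(s-a+\nu_1L)f$ and $bf=(s-d+\nu_2L)g$. Given the first, the second is equivalent to $h(s,L)f=0$. Since $L$ is diagonalizable, the description follows. The $\kappa_\lambda$ are nonzero because $bc\ne0$, and distinct because $\nu_1\ne0$.

Without resonance, every left eigenspace has the form $\{(f,\kappa_\lambda f):f\in E_\lambda\}$. A set of states detects it exactly when the underlying nodes detect $E_\lambda$.
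\end{proof}

The last assertion is essentially Proposition~2 of \citet{Li2023}. Through it, every result of the next section applies to \eqref{eq:model} when $bc\ne0$ and there is no resonance.

\section{Controllability of $(L,\bar B)$}\label{sec:L}

\subsection{Controllability of system \eqref{eq:first} on grids, cylinders, M\"obius strips and Klein bottles}

We start with the standard eigenvectors. Let $v_\alpha(x)=\cos\alpha(x+\frac12)$, $\tilde v_\alpha(x)=\sin\alpha(x+\frac12)$ and $\Theta_m=\{j\pi/m:j\in[m]\}$.

\begin{lemma}\label{lem:basis}
The following functions form eigenbases of $L$. Angles in exponents are taken modulo $2\pi$.
\begin{center}
\begin{tabular}{lll}
grid & $v_\alpha(x)v_\beta(y)$ & $\alpha\in\Theta_m$, $\beta\in\Theta_n$\\
cylinder & $v_\alpha(x)e^{i\beta y}$ & $\alpha\in\Theta_m$, $e^{in\beta}=1$\\
M\"obius strip & $v_\alpha(x)e^{i\beta y}$ & $\alpha\in\Theta_m$, $e^{in\beta}=\cos m\alpha$\\
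Klein bottle & $v_\alpha(x)e^{i\beta y}$ & $e^{im\alpha}=1$, $0\le\alpha<\pi$, $e^{in\beta}=1$\\
 & $\tilde v_\alpha(x)e^{i\beta y}$ & $e^{im\alpha}=1$, $0<\alpha\le\pi$, $e^{in\beta}=-1$\\
torus & $e^{i(\alpha x+\beta y)}$ & $e^{im\alpha}=e^{in\beta}=1$
\end{tabular}
\end{center}
In each case the eigenvalue is
\begin{equation}\label{eq:lam}
\lambda=2w_1(1-\cos\alpha)+2w_2(1-\cos\beta).
\end{equation}
\end{lemma}
\begin{proof}
Extend functions to $\Z^2$ by even reflection across each unglued side and by the gluing rule across each glued side. The gluing rules are $f(x+m,y)=f(x,y)$, $f(x,y+n)=f(x,y)$ and $f(x,y+n)=f(m-1-x,y)$. Then $L$ becomes the weighted five-point Laplacian of $\Z^2$. The listed functions obey the relevant rules and have the eigenvalue \eqref{eq:lam}. In each case there are $m$ independent factors in $x$, each paired with $n$ independent factors in $y$.
\end{proof}

We use these extensions throughout, so every point of $\Z^2$ names a node. The next lemma adapts the Vandermonde argument familiar from circulant systems \citep[see][]{Nabi2013,Tang2017}.

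\begin{lemma}\label{lem:column}
On a flat surface other than the torus, $\{0\}\times[r]$ detects every eigenspace of dimension at most $r$.
\end{lemma}
\begin{proof}
Fix $\lambda$. By \eqref{eq:lam}, $\beta$ determines $\alpha\in[0,\pi]$. On the Klein bottle, $e^{in\beta}$ also decides between $v_\alpha$ and $\tilde v_\alpha$. So the basis functions of $E_\lambda$ have distinct $\beta$. Their factors in $x$ are nonzero at $x=0$.

Let $f\in E_\lambda$ vanish on $\{0\}\times[r]$. Except on the grid, $f(0,\cdot)$ is a combination of at most $r$ distinct exponentials, and Lemma~\ref{lem:van} gives $f=0$. On the grid, $f(0,\cdot)$ involves at most $2r$ exponentials and, by reflection, vanishes at $-r,\dots,r-1$. It is therefore zero, and independence of the $v_\beta$ gives $f=0$.
\end{proof}

\subsection{Controllability of system \eqref{eq:first} on torus grid graphs}

We first compute $\psi$ for the unweighted torus, using the same classification as \citet{Li2023} and \citet{Xie2024}. Numerical angles are in degrees. An angle is \emph{rational} if it is a rational number of degrees, and its \emph{order} is the order of the corresponding root of unity. Put $\vartheta=180/7$.

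\begin{lemma}[\citealp{Wlodarski1969}]\label{lem:wlo}
Suppose that the cosines of four rational angles in $[0,180]$ sum to zero. Then the angles are $\{\theta,\theta',180-\theta,180-\theta'\}$, or $\{\theta,120-\theta,120+\theta,90\}$ with $0\le\theta\le60$, or, after possibly replacing all four by their supplements, one of
\begin{gather*}
\{72,144,90,60\},\quad\{36,108,180,60\},\quad\{72,84,156,60\},\\
\{12,144,132,60\},\quad\{2\vartheta,4\vartheta,6\vartheta,60\}.
\end{gather*}
\end{lemma}

For $\gamma\ne0$, let $\mathcal P(\gamma)$ be the set of unordered pairs of rational angles in $[0,180]$ whose cosines sum to $\gamma$. These pairs govern the unweighted eigenvalue $4-2\gamma$. To find all coincidences between pairs, split each quadruple of Lemma~\ref{lem:wlo} into two pairs in the three possible ways and replace one pair by its supplements. The first family yields only $\gamma=0$ or two equal pairs. The remaining quadruples show that a set $\mathcal P(\gamma)$ with more than one element is of one of two kinds.
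\begin{itemize}
\item It is $\{\{\theta,90\},\{\theta-60,\theta+60\}\}$, with angles folded into $[0,180]$, where $\theta$ is a multiple of neither $30$ nor $36$. We call this kind \emph{ordinary}.
\item It is a row of Table~\ref{tab}, up to multiplying all angles by an integer prime to $210$ and folding. This operation preserves orders.
\end{itemize}
In particular $|\mathcal P(\gamma)|\le3$, as observed by \citet{Xie2024}.

Let $\br pq\in\{0,1,2\}$ count how many of the statements ``$p\mid m$ and $q\mid n$'' and ``$q\mid m$ and $p\mid n$'' are true. A pair of distinct angles in $(0,180)$ of orders $p,q$ contributes $4\br pq$ to the multiplicity on the torus. The contribution is halved for each angle equal to $0$ or $180$, and halved if the two angles coincide. This gives the last column of the table.

\begin{table}[ht]
\centering
\begin{tabular}{rll}
\hline
 & pairs & multiplicity on the torus\\
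\hline
1 & $\{0,90\},\{60,60\}$ & $2\br14+2\br66$\\
2 & $\{180,90\},\{120,120\}$ & $2\br24+2\br33$\\
3 & $\{60,90\},\{0,120\},\{36,108\}$ & $4\br46+2\br13+4\br{10}{10}$\\
4 & $\{120,90\},\{180,60\},\{144,72\}$ & $4\br34+2\br26+4\br55$\\
5 & $\{36,90\},\{24,96\},\{60,72\}$ & $4\br4{10}+4\br{15}{15}+4\br56$\\
6 & $\{144,90\},\{156,84\},\{120,108\}$ & $4\br45+4\br{30}{30}+4\br3{10}$\\
7 & $\{36,60\},\{0,72\}$ & $4\br6{10}+2\br15$\\
8 & $\{144,120\},\{180,108\}$ & $4\br35+2\br2{10}$\\
9 & $\{72,84\},\{24,120\}$ & $4\br5{30}+4\br3{15}$\\
10 & $\{108,96\},\{156,60\}$ & $4\br{10}{15}+4\br6{30}$\\
11 & $\{2\vartheta,4\vartheta\},\{\vartheta,120\}$ & $4\br77+4\br3{14}$\\
12 & $\{5\vartheta,3\vartheta\},\{6\vartheta,60\}$ & $4\br{14}{14}+4\br67$\\
\hline
\end{tabular}
\caption{Exceptional coincidences. Rows 1 and 2 are $\gamma=1$ and $\gamma=-1$.}\label{tab}
\end{table}

\begin{corollary}\label{cor:psi}
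Consider the unweighted $m\times n$ torus. If $mn$ is odd, then $\psi=4$ for $\dd\le3$ and $\psi=8$ for $\dd\ge5$. If $mn$ is even, then $\psi$ is given by the first applicable line of
\[
\psi=\begin{cases}
12,&\dd=5\text{ and }\br34>0;\\
8,&\dd\in\{2,4\}\text{ and }\br5{12}>0;\\
6,&\dd=2\text{ and }\br34+\br35>0;\\
4,&\dd\le2;\\
2\dd-1,&\dd\text{ odd};\\
2\dd-2,&\dd\text{ even}.
\end{cases}
\]
\end{corollary}
\begin{proof}
The angles $(\pm360/m,\pm360/n)$ show that $\psi\ge4$. A character $\zeta^x\omega^y$ has eigenvalue $4$ exactly when $\omega=-\zeta^{\pm1}$. This is impossible if $mn$ is odd. If, say, $n$ is even, then $\zeta$ may be any $\dd$th root of unity, and it gives two values of $\omega$ unless $\zeta=\pm1$. So for even $mn$,
\begin{equation}\label{eq:central}
\dim E_4=2\dd-1\quad(\dd\text{ odd}),\qquad \dim E_4=2\dd-2\quad(\dd\text{ even}).
\end{equation}

Now let $\gamma\ne0$. A single pair contributes at most $8$. It contributes at most $4$ if $\dd\le4$, since then at most one angle in $(0,180)$ has order dividing $\dd$.

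Suppose that both pairs of an ordinary set contribute. By symmetry, assume that $4\mid n$ and that $\theta$ has order dividing $m$. One of $\theta\pm60$ has order dividing $m$, and the other has order dividing $n$. Hence $6\mid m$, and the second of these angles has order dividing $\dd$. Thus $\dd$ is even, and $\dd\ge8$ because $\theta$ is not a multiple of $30$. The multiplicity is at most $16$. It is at most $12$ if $3\nmid\dd$, since the orders of $\theta\pm60$ cannot then both divide $\dd$. In all cases it is less than $2\dd-2$.

If $mn$ is odd, at most one pair in each row of the table contributes. For $\dd\ge5$ the pair $\{360/\dd,720/\dd\}$ contributes $8$. This proves the first assertion.

Let $mn$ be even. By the above, $\psi$ is the maximum of $4$, the number \eqref{eq:central}, and the rows of the table. We evaluate the rows using two facts: $\br pq=0$ unless $\gcd(p,q)\mid\dd$, and $\br pq\le1$ unless $\operatorname{lcm}(p,q)\mid\dd$.
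\begin{itemize}
\item For $\dd=1,3$, all rows are at most $4$. In row 6, the first term needs $5$ to divide the odd side and the last needs $5$ to divide the even side, so they exclude each other.
\item For $\dd=2,4$, rows 3 and 4 equal $6$ if $\br34>0$, rows 7 and 8 equal $6$ if $\br35>0$, and rows 5 and 6 equal $8$ if $\br5{12}>0$. In every other instance a row is at most $4$.
\item For $\dd=5$, row 4 equals $8+4\br34$ with $\br34\le1$, and the other rows are at most $8$.
\item For $\dd=6,\dots,12$, the rows are at most $8,12,8,8,14,8,12$, respectively. For $\dd\ge13$ they are at most $24$. These bounds are below \eqref{eq:central}.
\end{itemize}
The formula follows.
\end{proof}

We now construct control sets on the torus, for arbitrary weights. Let
\[
Z_{r,t}=\big(\{0\}\times[\lceil r/2\rceil]\big)\ \cup\ \big(\{1\}\times(t+[\lfloor r/2\rfloor])\big).
\]
This set consists of two adjacent segments, the second shifted by $t$. The shift is needed for eigenfunctions that do not depend on $x$, on which unshifted segments would repeat the same information.

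\begin{lemma}\label{lem:torus}
Let $E_\lambda$ be an eigenspace of the torus with $\dim E_\lambda\le r$.

(i) $Z_{r,1}$ detects $E_\lambda$, except possibly when $w_1=w_2$, both $m$ and $n$ are even, $\lambda=4w_1$ and $\dim E_\lambda=r$.

(ii) If $w_1=w_2$, then $Z_{r,2}$ detects $E_\lambda$, except possibly when $\lambda\in\{2w_1,6w_1\}$ and $\dim E_\lambda=r$.
\end{lemma}
\begin{proof}
By \eqref{eq:lam}, for each $\omega$ the set of $\zeta$ with $\zeta^x\omega^y\in E_\lambda$ is empty, $\{1\}$, $\{-1\}$, or a pair of distinct inverse numbers. Let $\Omega_+,\Omega_-,\Omega$ be the disjoint sets of $\omega$ of the last three kinds, with sizes $k_+,k_-,k$. Then $\dim E_\lambda=2k+k_++k_-$. Each of $\Omega_\pm$ is empty or of the form $\{\omega,\omega^{-1}\}$, so $k_\pm\le2$.

Let $f\in E_\lambda$ vanish on $Z_{r,t}$. Split it according to $\Omega,\Omega_+,\Omega_-$ as
\[
f(x,y)=g(x,y)+u(y)+(-1)^xv(y).
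\]
It suffices to show $u=v=0$. Indeed, $g(0,\cdot)$ and $g(1,\cdot)$ then vanish at $k$ consecutive points, hence identically. The vectors $(1,\zeta)$ and $(1,\zeta^{-1})$ are independent for $\zeta\ne\pm1$, so $g=0$.

We eliminate $g$ as in Prony's method. Let $T$ be the shift $y\mapsto y+1$ and let $P=\prod_{\omega\in\Omega}(T-\omega)$. This operator annihilates $g$ and multiplies each exponential of $u$ and $v$ by a nonzero number. So we must show that $U=Pu$ and $V=Pv$ vanish. With $j=r-2k\ge k_++k_-$, we know that
\begin{equation}\label{eq:UV}
U+V=0\ \text{ on }[\lceil j/2\rceil],\qquad U-V=0\ \text{ on }t+[\lfloor j/2\rfloor].
\end{equation}

\emph{Case 1: $k_+k_-=0$.} One of $U,V$ is zero. Call the other $W$. If $W$ involves at most one exponential, or if $j\ge3$, the first condition in \eqref{eq:UV} gives $W=0$. Otherwise $j=2$, $\dim E_\lambda=r$, and $W$ is a combination of $\omega^y$ and $\omega^{-y}$, with $\omega\ne\pm1$, that vanishes at $0$ and $t$. Then $W=0$ unless $\omega^{2t}=1$. This cannot happen for $t=1$. For $t=2$ it means $\omega=\pm i$, which is the exception in (ii).

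\emph{Case 2: $k_+k_-\neq0$ and $t=1$.} Suppose $j\ge3$. Then \eqref{eq:UV} gives $U(1)=V(1)=0$ and $U(0)=-V(0)$. If $k_+=1$ or $k_-=1$, the corresponding sequence is zero. The other then vanishes at $0$ and $1$, so it is zero too.

If $k_+=k_-=2$, then $j\ge4$, so also $U(2)=V(2)$. Every combination $W$ of $\omega^{y}$ and $\omega^{-y}$ satisfies $W(0)+W(2)=(\omega+\omega^{-1})W(1)$. Hence $U(2)=-U(0)$ and $V(2)=-V(0)$, which gives $U(0)=V(0)=0$. Again $U=V=0$.

Suppose $j=2$. Then $\dim E_\lambda=r$ and $\Omega_\pm=\{\omega_\pm\}$ with $\omega_\pm\in\{1,-1\}$. Equation \eqref{eq:lam} gives $w_2(\omega_--\omega_+)=2w_1$. So $\omega_-=1$, $\omega_+=-1$, $w_1=w_2$, $\lambda=4w_1$, and $m,n$ are even. This is the exception in (i).

\emph{Case 3: $k_+k_-\neq0$, $t=2$ and $w_1=w_2$.} For $\omega_\pm\in\Omega_\pm$, equation \eqref{eq:lam} gives $\operatorname{Re}\omega_--\operatorname{Re}\omega_+=2$. So $\Omega_+=\{-1\}$ and $\Omega_-=\{1\}$, that is, $U(y)=(-1)^yU(0)$ and $V$ is constant. Since $j\ge2$, \eqref{eq:UV} at $y=0$ and $y=2$ gives $U(0)\pm V(0)=0$. Thus $U=V=0$.
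\end{proof}

The two exceptions never obstruct us at the same time, which leads to the main theorem.

\begin{theorem}\label{thm:main}
On every grid, cylinder, M\"obius strip, Klein bottle and torus, with any weights $w_1,w_2>0$,
\[
\varphi=\psi .
\]
On the first four, $\{0\}\times[\psi]$ is a smallest control set. On the torus, $Z_{\psi,2}$ is a smallest control set if $w_1=w_2$, $\dd$ is even and $\psi=2\dd-2$, and $Z_{\psi,1}$ is one in all other cases. For the unweighted torus, $\varphi$ is the number in Corollary~\ref{cor:psi}.
\end{theorem}
\begin{proof}
Each stated set names at most $\psi$ nodes. By \eqref{eq:lower}, it suffices to show that it detects all eigenspaces, and its $\psi$ nodes are then automatically distinct. For the first four surfaces this is Lemma~\ref{lem:column}. For $Z_{\psi,1}$ it follows from Lemma~\ref{lem:torus}(i) and \eqref{eq:central}.

In the remaining case, scale so that $w_1=w_2=1$. Since $\psi=2\dd-2\ge4$ and $\dd$ is even, we have $\dd\ge4$. The eigenvalues $2$ and $6$ are rows 1 and 2 of Table~\ref{tab}. Their multiplicities are $4<6=\psi$ if $\dd=4$, and at most $8<10\le\psi$ if $\dd\ge6$. So Lemma~\ref{lem:torus}(ii) applies to every eigenspace.
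\end{proof}

The unweighted grid and cylinder cases of Theorem~\ref{thm:main} are due to \citet{Li2023}.

\subsection{Controllability of system \eqref{eq:first} on twisted tori with general couplings}

A \emph{coupling} is an even function $w:\Z^2\to[0,\infty)$ with $w(0)=0$ whose support is finite and not contained in a line. Let $\mathcal N$ be the convex hull of the support. The \emph{range} $\rho$ is the least integer with $\mathcal N\subset[-\rho,\rho]^2$. For a sublattice $\Lambda\subset\Z^2$ of finite index, consider on $\Z^2/\Lambda$ the Laplacian
\[
(Lf)(p)=\sum_q w(q)\big(f(p)-f(p+q)\big).
\]
Let $G$ be the finite group of all $z$ with $z^q=1$ for every $q\in\Lambda$. The characters $z^p$ with $z\in G$ form an eigenbasis, with eigenvalues
\[
F(z)=\sum_qw(q)(1-z^q).
\]
A \emph{torsion point} is a pair of roots of unity. A \emph{line} is a set $\{z\in(\mathbf C\setminus\{0\})^2:z^q=\eta\}$, where $q\in\Z^2$ is primitive and $\eta$ is a root of unity. A change of basis of $\Z^2$ turns any given line into $\{\zeta=\eta\}$.

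\begin{lemma}[\citealp{Beukers2002}]\label{lem:BS}
Let a complex Laurent polynomial in two variables have a Newton polygon of area $V>0$. If it does not vanish identically on any line, then it vanishes at no more than $22V$ torsion points.
\end{lemma}

Put $K=\lceil22\operatorname{area}(\mathcal N)\rceil$ and $D=4\rho$.

\begin{corollary}\label{cor:level}
Each level set $\{F=\lambda\}$ contains at most $D$ lines, and at most $K$ torsion points outside these lines.
\end{corollary}
\begin{proof}
Each line gives an irreducible factor of $(\zeta\omega)^\rho(F-\lambda)$, a nonzero polynomial of degree at most $D$. Divide out these factors with their multiplicities. The Newton polygon of the quotient is a Minkowski summand of a translate of $\mathcal N$. If its area is positive, apply Lemma~\ref{lem:BS}. Otherwise the quotient is a monomial times a polynomial in some $z^q$ with $q$ primitive. No root of that polynomial is a root of unity, so the quotient vanishes at no torsion point.
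\end{proof}

\begin{theorem}\label{thm:stencil}
For every coupling and every sublattice $\Lambda$ of finite index,
\[
\psi\le\varphi\le\psi+K(K+D).
\]
Suppose also that no side of $\mathcal N$ contains more than three lattice points, as is the case when $\rho=1$. Then $\varphi=\psi$ whenever $\psi>K+DK^2$.
\end{theorem}
\begin{proof}
Call $\lambda$ \emph{special} if $\{F=\lambda\}$ contains a line. If $\lambda$ is not special, then $\dim E_\lambda\le K$, and by Lemma~\ref{lem:van}(ii) every $GL_2(\Z)$-image of $[K]^2$ detects $E_\lambda$.

\emph{Case 1: there is at most one special value.} Any space of functions of dimension $r$ is detected by some $r$ nodes. Choose such nodes for the special eigenspace, if there is one, and add $[K]^2$. This gives $\varphi\le\psi+K^2$.

Now let $\psi>K+DK^2$. Then there is a special value $\lambda_0$ with $\dim E_{\lambda_0}=\psi$. By Corollary~\ref{cor:level}, one of its lines contains more than $K^2$ points of $G$. Choose coordinates in which that line is $\{\zeta=\eta\}$, and take the sheared square
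\[
R=\{(i,Ki+j):i,j\in[K]\}.
\]
It detects every other eigenspace. Its points have the distinct second coordinates $0,\dots,K^2-1$, and $E_{\lambda_0}$ contains $\eta^x\omega^y$ for more than $K^2$ values of $\omega$. By Vandermonde interpolation, functions in $E_{\lambda_0}$ take arbitrary prescribed values on $R$. So the evaluations at the points of $R$ are linearly independent on $E_{\lambda_0}$. Complete them to a basis of the dual space by evaluations at further nodes. The resulting $\psi$ nodes contain $R$ and detect $E_{\lambda_0}$, so they form a control set.

\emph{Case 2: there are at least two special values.} Two lines whose vectors $q$ are not parallel intersect, so they cannot lie in different level sets. It follows that all lines on which $F$ is constant are parallel. Choose coordinates in which they have the form $\{\zeta=\eta\}$. Each of them that meets $G$ does so in exactly $N=|G\cap\{\zeta=1\}|$ points. Let $\ell\le D$ be the largest number of lines meeting $G$ in one level set. Then $\ell N\le\psi$, so
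\[
S=([\ell]\times[N])\cup([\ell+K]\times[K])
\]
has at most $\psi+K(K+D)$ elements.

Let an eigenfunction $f$ vanish on $S$. Write $f=\sum_{i=1}^{\ell'}\eta_i^xu_i(y)+g$ with $\ell'\le\ell$. Here each $u_i$ involves at most $N$ exponentials, and $g$ involves at most $K$ characters, none with $\zeta=\eta_i$. Apply $\prod_i(T_x-\eta_i)$, where $T_x$ is the shift in $x$. The result vanishes on $[K]^2$, and it is obtained from $g$ by multiplying each coefficient by a nonzero number. So $g=0$ by Lemma~\ref{lem:van}(ii). Lemma~\ref{lem:van}(i) in $x$ then gives $u_i=0$ on $[N]$, and in $y$ it gives $u_i=0$. Hence $S$ is a control set.

It remains to exclude Case 2 under the condition on $\mathcal N$. In the same coordinates, write $F=\sum_jF_j(\zeta)\omega^j$ with highest index $J\ge1$. If $F$ is constant on $\{\zeta=\eta\}$, then $F_J(\eta)=0$. The terms of $F_J$ come from a side or a vertex of $\mathcal N$. So, up to a monomial, $F_J$ is a real polynomial of degree at most two whose coefficients have one sign. As $1$ is not a root, its roots of modulus one lie in a single set $\{\eta,\eta^{-1}\}$. Since $F(z^{-1})=F(z)$, there is at most one special value.
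\end{proof}

Large multiplicities do occur. For the triangular lattice with unit weights on $\pm(1,0),\pm(0,1),\pm(1,1)$, we have $F=8$ on $\{\zeta=-1\}$. Thus $\psi\ge n$ on the $m\times n$ torus whenever $m$ is even. For small $\psi$ the equality can fail even at range one, by an obstruction of the kind found by \citet{Tang2017}.

\begin{example}\label{ex:tri}
Give $\pm(1,0),\pm(0,1),\pm(1,1)$ the weights $1,2,3$, and let $\Lambda=3\Z^2$. The eigenvalue $0$ is simple and $9,12,15,18$ are double, so $\psi=2$. For any nodes $p_1,p_2$ there is a nontrivial $z\in G$ with $z^{p_1}=z^{p_2}$. The nonzero eigenfunction $p\mapsto\operatorname{Im}z^{p-p_1}$ vanishes at both. Hence $\varphi\ge3$.
\end{example}

\section{Controllability of the linearized Turing's model with resonant parameters}\label{sec:res}

At resonance an eigenspace of $A$ combines two eigenspaces of $L$, and it matters which chemical is actuated at each node. The control sets of Theorem~\ref{thm:main} are made of segments, which allows us to divide them between the two chemicals.

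\begin{theorem}\label{thm:turing}
Consider an unweighted flat surface with $\psi\ge36$, and assume $\psi\ge72$ if it is a torus. Let $\nu_1,\nu_2>0$ and let $a,b,c,d$ be any real numbers with $bc\ne0$. Then
\[
\Phi=\Psi=\psi+\mu,
\]
where $\mu$ is the largest multiplicity of an eigenvalue of $L$ resonant with $4$, and $\mu=0$ if there is none.
\end{theorem}
\begin{proof}
Recall that $|\mathcal P(\gamma)|\le3$ for $\gamma\ne0$. By Lemma~\ref{lem:basis}, each $E_\lambda$ with $\lambda\ne4$ therefore has dimension at most $24$, and its elements involve at most $12$ exponentials in $y$. Hence $\psi=\dim E_4$ and $\mu\le24$. Proposition~\ref{prop:eig} gives $\Psi\ge\psi+\mu$. By \eqref{eq:lower}, it suffices to control \eqref{eq:model} with $\psi+\mu$ states.

Let $S$ be the control set of Theorem~\ref{thm:main}. It consists of one or two vertical segments, each with at least $36$ nodes. Let $R_2$ consist of the last $12$ nodes of each segment, and let $R_1=S\setminus R_2$. On the torus, where $S=Z_{\psi,t}$, put $Q=Z_{\mu,1}+(0,t-1)$. Otherwise put $Q=\{0\}\times[\mu]$. Then $Q\subset R_1$. By Lemmas~\ref{lem:column} and \ref{lem:torus}(i) and translation invariance of the torus, $Q$ detects every $E_\lambda$ with $\lambda\ne4$ and $\dim E_\lambda\le\mu$.

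Control the first chemical on $R_1$ and the second on $R_2\cup Q$. This uses $\psi+\mu$ states. Take a vector in a left eigenspace of $A$ that vanishes on these states. By Proposition~\ref{prop:eig} there are three cases.

If $\Sigma(s)=\{\lambda\}$, the vector is $(f,\kappa f)$ with $f\in E_\lambda$ and $\kappa\ne0$. Then $f$ vanishes on $S$, so $f=0$.

If $\Sigma(s)=\{4,\lambda'\}$, the vector is $(f+f',\kappa f+\kappa'f')$ with $f\in E_4$, $f'\in E_{\lambda'}$ and $\kappa\ne\kappa'$. Both components vanish on $Q$, so $f'$ vanishes on $Q$. As $\dim E_{\lambda'}\le\mu$, we get $f'=0$. Then $f=0$ as in the first case.

If $\Sigma(s)=\{\lambda,\lambda'\}$ does not contain $4$, the vector has the same form with $f\in E_\lambda$. On each column $\{x\}\times\Z$ that carries a segment of $S$, the sequence $f+f'$ involves at most $24$ exponentials. It has $24$ consecutive zeros in $R_1$, so $f'=-f$ on the whole column. There the second component equals $(\kappa-\kappa')f$, which involves at most $12$ exponentials and has $12$ consecutive zeros in $R_2$. So $f$ and $f'$ vanish on these columns. In particular they vanish on $S$, and $f=f'=0$.
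\end{proof}

On the grid $\dim E_4=\dd-1$, so the theorem applies whenever $\gcd(m,n)\ge37$. Some restriction of this sort is necessary.

\begin{example}\label{ex:res}
On the unweighted $9\times15$ grid there are parameters with $bc\ne0$, $\Psi=2$ and $\Phi\ge3$.

Here $\alpha$ is a multiple of $20$ degrees and $\beta$ is a multiple of $12$ degrees. The formula of \citet{Li2023} for odd sides with greatest common divisor $3$ gives $\psi=2$. Consider the eigenfunctions
\[
f_0=v_{60}(x)v_{60}(y),\qquad f_1=v_{60}(x)v_{24}(y),\qquad f_2=v_{20}(x)v_{60}(y).
\]
Their eigenvalues are $2$, $2+\delta_1$ and $2+\delta_2$, where $\delta_1=1-2\cos24^\circ$ and $\delta_2=1-2\cos20^\circ$ are distinct and negative. All three are simple. Indeed, $\{24,60\}$ and $\{20,60\}$ are alone in their sets $\mathcal P(\gamma)$ and occur in only one order, and the pair $\{0,90\}$ of row 1 does not occur.

Take $\nu_1=\nu>1$ and $\nu_2=1/\nu$. Put $\tau=\nu+1/\nu$, $\xi=\lambda-2$ and $\chi=-\tau s$. There are real values of $a$, $d$ and $bc$ for which
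\[
h(s,\lambda)=\xi^2-\chi\xi+\tau^{-2}(\chi-\delta_1)(\chi-\delta_2).
\]
To see this, note that the quadratic terms already agree. The linear terms determine $a$ and $d$ because $\nu_1\ne\nu_2$, and the constant term determines $bc$. If $bc$ were zero, $h$ would split into linear factors. The quadratic $\chi^2-4\tau^{-2}(\chi-\delta_1)(\chi-\delta_2)$ would then be a square. But its discriminant is $16\tau^{-4}\big((\delta_1+\delta_2)^2+(\tau^2-4)\delta_1\delta_2\big)>0$. So $bc\neq0$.

Distinct eigenvalues $2+\xi$ and $2+\xi'$ are resonant exactly when
\[
\tau^2\xi\xi'=(\xi+\xi'-\delta_1)(\xi+\xi'-\delta_2).
\]
Choose $\nu$ outside the finite set of values for which some pair with $\xi\xi'\ne0$ satisfies this equation. The resonant pairs are then $\{2,2+\delta_1\}$ and $\{2,2+\delta_2\}$, so $\Psi=2$.

Suppose that two states control the system. The eigenfunction $v_{120}(x)-v_{120}(y)$ of $L$ vanishes unless $x\equiv1$ or $y\equiv1\pmod 3$. So one of the two states lies at such a node. If $x\equiv1$, then $f_0$ and $f_1$ vanish there. If $y\equiv1$, then $f_0$ and $f_2$ vanish there. In either case a two-dimensional left eigenspace of $A$ vanishes at this state, and the other state alone cannot detect it. Hence $\Phi\ge3$.
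\end{example}

\section{Concluding remarks}

On all five flat surfaces, with any positive weight in each direction, the largest Laplacian multiplicity is exactly the minimal number of control nodes. On twisted tori with a general coupling it is correct up to a constant depending only on the coupling. On the unweighted flat surfaces of large multiplicity, the corresponding equality for Turing's model holds for all parameters with $bc\ne0$. We have not determined the exact minimum for general couplings outside the second part of Theorem~\ref{thm:stencil}, nor for resonant parameters below the thresholds of Theorem~\ref{thm:turing}, and we have not optimized the constants. Examples~\ref{ex:tri} and \ref{ex:res} show that the multiplicity bound is not always the answer in these ranges.

\end{document}
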